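# Retraining Without Oscillation in a Bounded-Memory Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deployed classifiers are often repaired by retraining on the users they misclassify. If these users arrive strategically, a service that forgets them can oscillate forever, while a service that remembers all of them converges. Small memories are known to suffice for special model classes, but for general classes we know of no earlier guarantee that stores fewer than linearly many users. We determine how much memory retraining needs. For an unknown realizable pool of $n$ users and a black-box trainer whose model class has VC dimension $d$, the answer is $\Theta(d\log n)$ stored examples, for all $d\ge3$ and all large $n\ge d^3$. The upper bound uses a vote among models that forget at different speeds. It converges in $O(n^{2+\gamma})$ expected rounds for any fixed $\gamma>0$, even if users can inspect the memory. The lower bound holds on a pool where $O(d)$ well-chosen examples would train a perfect model.

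## 1 INTRODUCTION

Many machine learning systems improve through a cycle of deployment and repair. A classifier is released, it fails on some input, and the failure is added to the data used for the next release. The service does not choose which failures it sees, and it usually cannot keep every record that it collects.

Fraud screening is an example. An accepted forgery is eventually reported, and the detector is retrained to reject it. If that record is later deleted, a future detector may accept the same forgery again. Forgers have every reason to look for such openings, so the service must expect to be shown exactly the cases that it has forgotten.

Shekhtman and Dean (2024) identify this effect in a market with strategic users. They show that memoryless retraining can oscillate on realizable data, and that retraining with memory converges. Their key observation is that a retrained model can err only on a user it has not been trained on, and a finite pool contains only finitely many such users. Their memory discounts old users but never deletes one, so it can grow to the size of the pool.

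We use this observation on a question from space-bounded learning: *how many examples must be stored so that learning from counterexamples does not cycle?* Floyd (1989) studied learners of this kind and showed that they do not cycle on several geometric classes. We settle the question for retraining with an arbitrary zero-error trainer over an arbitrary VC class. The answer is $\Theta(d\log n)$. The lower bound concerns services that access the class by training on stored examples. We do not determine whether a learner designed for one particular class can always use less.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents our two contributions: a pool on which every small memory oscillates, and a retraining rule that converges with memory of the optimal order. Section 5 discusses consequences and remaining questions. Full proofs are in the appendix.

## 2 RELATED WORK

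**Space-Bounded Learning.** Our interaction is the equivalence query model of Angluin (1988), with counterexamples restricted to an unknown finite pool. Small memories suffice for classes of finite Littlestone dimension (Littlestone, 1988), for intersection-closed classes (Helmbold et al., 1990), and for classes such as halfspaces and balls (Floyd, 1989). If both the class and the unlabeled pool are known, the halving algorithm needs only its $O(d\log n)$ mistakes.

Other methods handle general classes but require random samples or complete passes over the data (Schapire, 1990; Ameur et al., 1996; Chen et al., 2022). Here the learner receives one adversarially chosen error per round. It cannot sample from the pool or ask to see a deleted example again.

**Sample Compression.** Moran and Yehudayoff (2016) show that some $2^{O(d)}$ examples from any realizable pool determine a correct classifier, through a majority vote of retrained models. Cai et al. (2026) obtain compression schemes of size $O(d^2\log^2d)$. In both, the compressor sees the whole pool. Our lower bound shows that collecting a good set of examples can take far more memory than holding it.

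**Multi-Scale Algorithms.** Assos et al. (2023) and Kozachinskiy and Steifer (2024) vote among outputs of a zero-error trainer. Their mistake bounds are exponential in the Littlestone dimension, and they do not limit the stored data.

Our algorithm borrows two other devices. Its buffers follow the merge-and-reduce method (Munro and Paterson, 1980), with random merges as in Agarwal et al. (2013). Its models update at geometrically spaced time scales, as in the swap regret algorithms of Dagan et al. (2024) and Peng and Rubinstein (2024). Peng (2025) telescopes an entropy across such scales to obtain calibration. Our analysis instead tracks the joint entropy of a buffer. It does not require the buffer to be a representative sample, which an adaptive adversary can prevent (Ben-Eliezer and Yogev, 2020).

The lower bound uses a tournament with a restricted form of the domination property studied by Erdős (1963).

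## 3 PROBLEM SETTING

A *user*, or example, is a pair $z=(x,y)$ with features $x\in\mathcal X$ and label $y\in\{+1,-1\}$. There is a fixed pool $P$ of at most $n$ users, where $n\ge2$. Models come from a class $\mathcal H\subseteq\{+1,-1\}^{\mathcal X}$.

**Assumption 1** (Realizability). The class $\mathcal H$ has VC dimension at most $d$, where $d\geq1$. Some member of $\mathcal H$ classifies all of $P$ correctly.

**Assumption 2** (Zero-error trainer). A function $A$ maps each finite list $Z$ of examples from $P$, including the empty list, to a model $A(Z)\in\mathcal H$ that is correct on $Z$.

We make no assumption about how $A$ breaks ties.

### 3.1 Learning Updates for Services

**Definition 1.** A *$(k,b)$-service* has $k$ cells, initially empty, and $b$ additional bits. Each cell can hold one example.

- *Deployment.* The deployed classifier is a fixed function of the cells, the bits, and the models $A(Z)$ for lists $Z$ of stored examples.
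- *Update.* After receiving an example, the service may rewrite its bits and its cells, possibly at random. Each nonempty cell must then hold the new example or one stored before the update.

The service is designed with knowledge of $\mathcal X$, $n$ and $d$, but not of $\mathcal H$, $A$ or $P$. Computation is unrestricted, and the deployed classifier need not belong to $\mathcal H$.

**Example 1.** The definition covers sliding windows, random replay buffers, and any ensemble of models trained on subsets of the buffer.

### 3.2 Interaction Dynamics

In each round the service deploys a classifier. If it is correct on $P$, the process stops. Otherwise an *environment* presents a misclassified user from $P$, and the service updates. The environment knows $P$, $\mathcal H$, $A$, the state of the service, and all past coin tosses. It cannot foresee future tosses.

**Definition 2.** A service *converges* on $(\mathcal H,A,P)$ if the process stops with probability one against every environment.

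With $n$ cells, the service can retrain on everything it has seen and stop after at most $n$ counterexamples. This is the argument of Shekhtman and Dean (2024). We seek the least number of cells that guarantees convergence.

## 4 THEORETICAL RESULTS

### 4.1 Oscillation with Small Memory

A service that deploys a single retrained model may need to store the whole pool.

**Proposition 1.** *There is an instance with $d=1$ on which no service with $k<n$ converges if it always deploys a single model $A(Z)$.*

*Proof.* Let $\mathcal X=\{0,\dots,n\}$, and let each model accept exactly one point. Let $P$ consist of $1,\dots,n$, all negative. Let $A(Z)$ accept the largest point absent from $Z$. If $Z$ has fewer than $n$ distinct examples, this point is in $P$. ∎

Combining models helps greatly, but no way of combining them works with $o(d\log n)$ cells.

**Theorem 2.** *There is a constant $n_0$ with the following property. Let $c\ge1$ be an integer, and suppose that*
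$$n\ge\max\{c^3,n_0\},\qquad K=\Big\lfloor\tfrac14\log_3n\Big\rfloor,\qquad k\le cK,\qquad b\le n^{1/3}.$$
*Then there is a domain $\mathcal X$ on which every $(k,b)$-service has an instance, with VC dimension at most $3c$ and at most $n$ users, where some environment keeps the process running forever. This remains true if the update rule is given the whole labeled pool.*

*Proof Sketch.* Split the users into three groups arranged in a cycle. Training on a member of one group teaches the trainer the preceding group, but nothing about the following group. One example from each group would therefore give a perfect model.

Each group is split in the same way, to depth $K$. If the service keeps an example from the preceding group, it has one cell fewer for the smaller cycle inside the current group. If it keeps none, the environment can move on to the next group. Taking $c$ copies multiplies the cost by $c$. ∎

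The logarithm does not depend on the environment seeing the memory. It also persists for services that know the class, if the class may be *partial*. A partial class consists of functions that may be undefined at some points (Alon et al., 2021). A concept realizes a labeled set only if it is defined and correct on all of it, and VC dimension is defined accordingly.

**Proposition 3.** *Take the parameters of Theorem 2.*

1. *For $c=1$, the environment in that theorem can be chosen to observe only the deployed classifiers.*
2. *There is one fixed partial class of VC dimension at most $c$ on which every service with $k$ cells and $b$ bits fails to converge on some realizable pool of at most $n$ users. Here the deployed classifier may be any function of the cells and bits, designed with full knowledge of the class.*

### 4.2 Counting New Users

We now describe a service that matches Theorem 2. Its parameters are integers $s\ge30$ and $T\ge1$, together with $m=ds^2$. A *batch* is a list of $m$ examples, with repetitions allowed.

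**Layered retraining.** There are $T$ levels, initially empty, and each holds a list of batches. The model $h_\ell$ is the output of $A$ on all examples at level $\ell$. Each round has three steps.

1. Deploy the majority vote of $h_1,\dots,h_T$, breaking ties toward $-1$.
2. On receiving $z$, append the batch $(z,\dots,z)$ to level 1.
3. Whenever a level $\ell$ holds $s$ batches $Z_1,\dots,Z_s$, merge them. To do so, draw $\sigma_1,\dots,\sigma_m$ independently and uniformly from $[s]=\{1,\dots,s\}$, and let $Y_t$ be the $t$-th entry of $Z_{\sigma_t}$. Empty level $\ell$ and append $Y$ to level $\ell+1$. If $\ell=T$, discard $Y$.

After $s^T$ rounds all levels are empty again. We call this an *epoch*. The service uses at most $smT$ cells and a counter for the round within the epoch.

The next lemma replaces the count of new users that is available with full memory.

**Lemma 4.** *Suppose an environment supplies an example from $P$ in every round of an epoch, whether or not it is misclassified. Let $e_\ell$ be the expected fraction of rounds in which $h_\ell$ errs on the arriving example. Then*
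$$\sum_{\ell=1}^Te_\ell\le\frac{\ln n+T}{\ln s}.$$

*Proof Sketch.* Consider the $s$ successive models used at one level before a merge. Once a batch is stored, all later models in this sequence are correct on it. So if an entry was misclassified on arrival, its batch can be recognized from the last model that errs on it.

A VC class has few prediction patterns on the merged batch. Hence the merged batch reveals many of the coins $\sigma_t$, and its entropy must grow. Entropy can never exceed $m\ln n$. ∎

### 4.3 Convergence

A majority vote errs only if at least half of its members err. For large enough $T$, Lemma 4 shows that this cannot happen in every round.

**Theorem 5.** *Fix $0<\gamma\le1$, and set*
$$s=\lceil e^{12/\gamma}\rceil,\qquad T=\Big\lceil(2+\gamma)\frac{\ln n}{\ln s}\Big\rceil.$$
*Under Assumptions 1 and 2, layered retraining uses $O_\gamma(d\log n)$ cells and $O_\gamma(\log n)$ bits. Against every environment, it receives at most*
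$$\frac{6s}{\gamma}\,n^{2+\gamma}$$
*counterexamples in expectation before it deploys a classifier that is correct on $P$.*

The bound on the number of rounds does not depend on $d$. Taking $\gamma=1$ here and $c=\lfloor d/3\rfloor$ in Theorem 2 gives our main conclusion.

**Corollary 6.** *Let $d\ge3$, let $n\ge d^3$ exceed an absolute constant, and allow $\lfloor n^{1/3}\rfloor$ bits. The least number of cells with which a service converges on all instances satisfying Assumptions 1 and 2 is $\Theta(d\log n)$, in the worst case over the domain.*

## 5 CONCLUSION & DISCUSSION

Retraining on strategic counterexamples needs a memory that grows with the population, but only logarithmically. The optimal order is attained by training models on different time scales and letting them vote.

This gives a bounded-memory counterpart to the convergence theorem of Shekhtman and Dean (2024), for their 0–1 utility and loss. Let each of $M$ services run layered retraining with its own coins. A service processes one misclassified visitor when it has any, and otherwise keeps its classifier. A negative user who is accepted anywhere visits some service that accepts her. So a step with no misclassified visitors is zero-loss, and no classifier changes afterwards. The proof of Theorem 5 also covers environments that stop early, so such a step occurs within expected time $O_\gamma(Mn^{2+\gamma})$.

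Two questions remain. The first is whether every total VC class has a convergent learner, designed for that class, whose memory depends on $d$ alone. Theorem 5 gives $O(d\log n)$ for every such class. Theorem 2 and Proposition 3 show that a general improvement cannot be black-box and cannot extend to partial classes. The second question is whether logarithmic memory is compatible with a nearly linear number of rounds.

## A Missing Proofs

### A.1 Oscillations

Call the elements of $\mathbb Z_3^K$ *words*. For distinct words $u,v$, say that $u$ *beats* $v$ if $u_j=v_j+1\pmod 3$ at the first coordinate $j$ where they differ. Exactly one of any two distinct words beats the other. A *chain* is a set of words that can be ordered so that each beats all earlier ones. Subsets of chains are chains.

For a prefix $\pi$ of length $0,\dots,K$, let $W_\pi$ be the set of words beginning with $\pi$. A word outside $W_\pi$ compares in the same way with every member of $W_\pi$. Let $N_\pi$ consist of $W_\pi$ and all words beaten by its members. Let $\mathcal N$ consist of the empty set and all the sets $N_\pi$.

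**Lemma 7.**

*(a) The family $\mathcal N$ has VC dimension at most 3.*

*(b) Every set $B$ of words is contained in some $N(B)\in\mathcal N$ that contains no word beating all of $B$.*

*(c) If $B$ is a chain and $|B|\le K$, some word beats all of $B$.*

*Proof.* (a) Let $U$ be shattered, with $|U|\ge2$. Choose distinct $u,v\in U$ whose common prefix $\rho$ is as long as possible. If $N_\pi$ contains exactly one of $u,v$, then $\pi$ extends $\rho$. All such sets $N_\pi$ agree outside $W_\rho$. Since $U$ is shattered, it follows that $U\subseteq W_\rho$. By the choice of $\rho$, the members of $U$ differ pairwise in the next coordinate. Hence $|U|\le3$.

(b) Put $N(\emptyset)=\emptyset$. For nonempty $B$, start with the empty prefix $\pi$. We maintain $B\subseteq N_\pi$ and $B\cap W_\pi\ne\emptyset$.

Suppose that $|\pi|<K$ and that $B$ misses at least one of $W_{\pi0},W_{\pi1},W_{\pi2}$. Choose $i$ such that $B$ meets $W_{\pi i}$ and misses $W_{\pi(i+1)}$. Replace $\pi$ by $\pi i$. This preserves both conditions, because $N_{\pi i}=N_\pi\setminus W_{\pi(i+1)}$.

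When the procedure stops, put $N(B)=N_\pi$. Every word in $N_\pi\setminus W_\pi$ is beaten by a member of $B$. If $|\pi|=K$, the only word of $W_\pi$ lies in $B$. Otherwise $B$ meets all three parts of $W_\pi$, so each word of $W_\pi$ is beaten by a member of $B$. In either case no word of $N_\pi$ beats all of $B$.

(c) Assume that $B$ is nonempty, and let $w\in B$ beat the other members. Each other member first differs from $w$ at some coordinate. There are at most $K-1$ other members, so some coordinate $j$ does not arise in this way. Obtain $u$ from $w$ by adding 1 in coordinate $j$.

If $v\in B$ first differs from $w$ before $j$, then $u$ beats $v$ because $w$ does. Otherwise $v$ agrees with $w$ through coordinate $j$, and $u$ beats $v$ at that coordinate. ∎

**The instances.** Put $r=\lfloor n/(c3^K)\rfloor$ and
$$\mathcal X=[c]\times\mathbb Z_3^K\times[r].$$
The point $(a,u,t)$ has *copy* $a$ and *word* $u$. The $r$ points with a given copy and word form a *block*. For a labeling $\omega:\mathcal X\to\{+1,-1\}$, let $P_\omega$ be all of $\mathcal X$ labeled by $\omega$. This pool has at most $n$ users.

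For each choice of $N^1,\dots,N^c\in\mathcal N$, the class $\mathcal H_\omega$ contains the model
$$h(a,u,t)=\begin{cases}\omega(a,u,t)&\text{if }u\in N^a,\\-1&\text{otherwise.}\end{cases}$$
Choosing the empty prefix in every copy gives $\omega$, so the pool is realizable. A shattered set contains only points with $\omega=+1$, and at most one point per block. Its words in each copy are shattered by $\mathcal N$. By Lemma 7(a), the VC dimension is at most $3c$.

Given a list $Z$, the trainer $A_\omega$ chooses $N^a=N(B_a)$, where $B_a$ is the set of words of the examples of $Z$ in copy $a$. By Lemma 7(b), it is a zero-error trainer. Three examples per copy, with different first letters, make it return $\omega$.

Call a block $(a,u)$ *hidden* from a state of the service if $u$ beats the word of every stored example in copy $a$.

**Lemma 8.** *For every service as in Theorem 2, there is a labeling $\omega$ such that, in every state, the deployed classifier errs somewhere in every hidden block.*

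*Proof.* Draw $\omega$ uniformly. Fix the bits, the points held in the cells, and a block hidden from those points. No stored example lies in this block. By Lemma 7(b), no model trained on stored examples depends on the labels in the block. The deployed classifier is therefore independent of those labels. It gets all of them right with probability $2^{-r}$.

There are at most $2^b(n+1)^kn$ choices of bits, cells and block. Since $c\le n^{1/3}$, the logarithm of this number is $O(n^{1/3}\log^2n)$. Since also $3^K\le n^{1/4}$, we have $r\ge n^{5/12}-1$. For large enough $n_0$, the union bound is less than one. ∎

*Proof of Theorem 2.* Take $\omega$ from Lemma 8. The environment maintains the invariant that the stored words in each copy form a chain. This holds initially.

Since $k\le cK$, some copy $a$ has at most $K$ stored examples. Lemma 7(c) gives a hidden block $(a,u)$, and Lemma 8 gives a misclassified user in it. The environment presents this user. Adding $u$ to the stored words of copy $a$ gives a chain, so every allowed update preserves the invariant. The process never stops.

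The argument places no restriction on how the update is chosen, so it also applies when the update rule knows $P_\omega$. ∎

*Proof of Proposition 3(1).* Let $c=1$ and take $\omega$ from Lemma 8. For each prefix $\pi$ we define a procedure $E_\pi$ that observes only deployed classifiers. In each round it either presents a misclassified user with word in $W_\pi$ or gives up.

- If $|\pi|=K$, it presents an error in that block, and gives up if there is none.
- If $|\pi|<K$, it runs fresh copies of $E_{\pi0},E_{\pi1},E_{\pi2},E_{\pi0},\dots$ in turn. When one gives up, the next starts in the same round. The procedure $E_\pi$ gives up if one of them gives up without presenting any user.

Call a start of $E_\pi$ *clean* if every stored word lies outside $W_\pi$ and is beaten by the words of $W_\pi$. Write $j=K-|\pi|$. We claim that, after a clean start, $E_\pi$ gives up only if at some moment during its run the service has stored at least $j+1$ examples with words in $W_\pi$.

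For $j=0$, the block is hidden as long as none of its examples is stored. The claim follows from Lemma 8.

Let $j\ge1$, and suppose that at most $j$ examples from $W_\pi$ are ever stored at once. The first subprocedure starts cleanly. Suppose that $E_{\pi i}$ starts cleanly and later gives up. By induction, at some moment the service stored $j$ examples from $W_{\pi i}$. In particular, $E_{\pi i}$ presented at least one user.

At that moment no other example from $W_\pi$ was stored, and none has been presented since. Stored words outside $W_\pi$ remain from the clean start of $E_\pi$. The words of $W_{\pi(i+1)}$ beat those of $W_{\pi i}$, so the next subprocedure also starts cleanly. Thus $E_\pi$ does not give up, which proves the claim.

For the empty prefix the start is clean and $j=K\ge k$. Hence the procedure runs forever. ∎

*Proof of Proposition 3(2).* Say that $(a,v,t')$ *precedes* $(a,u,t)$ if $u$ beats $v$, or if $u=v$ and $t'<t$. The new domain consists of pairs $(x,w)$, where $x\in\mathcal X$ and $w$ is a labeling of the points that precede $x$.

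Each labeling $\omega$ defines a partial concept. It is defined at $(x,w)$ exactly when $w$ agrees with $\omega$, and its value there is $\omega(x)$. Its pool is the set of points where it is defined, which has size at most $n$.

Consider two distinct points of the new domain in the same copy. If they have the same $x$, no concept is defined on both. Otherwise one of them records the label of the other. In neither case is the pair shattered, so the VC dimension is at most $c$.

It remains to check Lemma 8. Fix the bits, the points of $\mathcal X$ underlying the stored examples, and a hidden block. No stored example records a label in that block. Conditioning on all labels outside the block therefore fixes the deployed classifier.

Now reveal the labels in the block in increasing order of $t$. At each step the next pool point $(x,w)$ is determined, while its label is still uniform. All $r$ predictions are correct with probability $2^{-r}$. The union bound and the proof of Theorem 2 now apply unchanged. ∎

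### A.2 Convergence

We use the bound of Sauer (1972): a class of VC dimension at most $d$ has at most $(em/d)^d$ prediction patterns on any list of $m\ge d$ points. Entropies, written $\mathsf H$, use natural logarithms.

*Proof of Lemma 4.* For $0\le\ell\le T$, divide the epoch into consecutive *periods of level $\ell$*, each lasting $s^\ell$ rounds. Every period $v$ has an output batch $Y^v$. At level 0 it is the batch $(z,\dots,z)$ of that round. At level $\ell\ge1$ it is the result of merging level $\ell$ at the end of the period.

Let $F_v$ be the list of all examples received and all coins drawn in the epoch before $v$ begins. Define
$$\Phi(v)=\mathsf H(Y^v\mid F_v).$$
A batch has at most $n^m$ possible values, so
$$0\le\Phi(v)\le m\ln n.\tag{1}$$

Fix a period $v$ of level $\ell\ge1$. Let $v_1,\dots,v_s$ be its subperiods of level $\ell-1$, with outputs $Z_1,\dots,Z_s$. Write $F=F_v$ and $Y=Y^v$, and let $\sigma$ be the coins of its final merge. Then $Y_t=Z_{\sigma_t,t}$, and $\sigma$ is uniform and independent of $(F,Z_1,\dots,Z_s)$. Expanding $\mathsf H(Y,\sigma\mid F)$ in two ways gives
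$$\Phi(v)=\mathsf H(Y\mid\sigma,F)+m\ln s-\mathsf H(\sigma\mid Y,F).\tag{2}$$

*Step 1: merging preserves the average entropy.* Fix a value $\tau$ of $\sigma$. Given $\sigma=\tau$, the batch $Y$ consists of the entries $Z_{i,t}$ with $\tau_t=i$. By independence, this conditioning does not change the joint law of those entries and $F$.

Apply the chain rule to the entries, ordered first by $i$ and then by $t$. The history $F_{v_i}$ determines $F$ and $Z_1,\dots,Z_{i-1}$. Since extra conditioning cannot increase entropy,
$$\mathsf H(Y\mid\sigma=\tau,F)\ge\sum_{i=1}^s\ \sum_{t:\,\tau_t=i}\mathsf H(Z_{i,t}\mid Z_{i,1},\dots,Z_{i,t-1},F_{v_i}).$$
For uniform $\tau$, each pair $(i,t)$ appears with probability $1/s$. Averaging over $\tau$ and applying the chain rule again, as in the standard proof of Shearer's inequality, gives
$$\mathsf H(Y\mid\sigma,F)\ge\frac1s\sum_{i=1}^s\Phi(v_i).\tag{3}$$

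*Step 2: errors reveal the coins.* Let $g_i$ be the model used at level $\ell$ during $v_i$. It is correct on $Z_1,\dots,Z_{i-1}$. Put
$$D_v=\{t\in[m]:g_{\sigma_t}\text{ errs on }Y_t\}.$$
Every $g_i$ with $i>\sigma_t$ is correct on $Y_t$. Hence, for $t\in D_v$, the coin $\sigma_t$ is the largest $i$ such that $g_i$ errs on $Y_t$.

Let $G$ be the $s\times m$ table of predictions of $g_1,\dots,g_s$ on $Y$. Given $Y$, Sauer's bound leaves at most $(em/d)^{ds}$ possible values of $G$. The set $D_v$ has at most $2^m$ possible values. Given $(Y,G,D_v)$, only the coins outside $D_v$ remain undetermined. Therefore
$$\mathsf H(\sigma\mid Y,F)\le ds\ln(em/d)+m\ln2+\big(m-\mathbb E|D_v|\big)\ln s.$$

Since $m=ds^2$ and $s\ge30$, we have $ds\ln(em/d)=m(1+2\ln s)/s\le0.3m$. The first two terms on the right therefore sum to at most $m$. Combining this with (2) and (3) gives
$$\Phi(v)\ge\frac1s\sum_{i=1}^s\Phi(v_i)+\mathbb E|D_v|\,\ln s-m.\tag{4}$$

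*Step 3: errors survive without bias.* Fix a position $t$ and a round in $v$. The copy of that round's example placed in position $t$ reaches $Y_t$ exactly when it is selected in $\ell$ successive merges. All these merges use fresh coins drawn after the example arrives. Conditional on everything up to its arrival, the copy survives with probability $s^{-\ell}$.

If it survives, then $t\in D_v$ exactly when $h_\ell$ erred on the example in that round. Summing over positions and rounds gives
$$\mathbb E|D_v|=m\,s^{-\ell}\,\mathbb E[\text{number of rounds of $v$ in which $h_\ell$ errs}].\tag{5}$$

Let $\phi_\ell$ be the average of $\Phi(v)$ over the periods of level $\ell$. Averaging (4) and using (5), we obtain
$$\phi_\ell\ge\phi_{\ell-1}+m(e_\ell\ln s-1).$$
Sum over $\ell=1,\dots,T$ and apply (1):
$$m\ln n\ge\phi_T-\phi_0\ge m\ln s\sum_{\ell=1}^Te_\ell-mT.$$
Rearranging proves the lemma. ∎

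*Proof of Theorem 5.* The service uses at most $smT=ds^3T=O_\gamma(d\log n)$ cells. Its counter uses $\lceil T\log_2s\rceil=O_\gamma(\log n)$ bits. The counter determines which cells belong to each level, so the deployed vote has the form required by Definition 1.

Condition on any history at the start of an epoch. Let $p$ be the probability that the environment supplies a counterexample in all $s^T$ rounds. If the process stops earlier, continue it for the purpose of analysis by supplying one fixed member of $P$ in each remaining round. (If $P$ is empty, there is nothing to prove.)

In a round with a counterexample, at least $T/2$ of the models err. Hence $\sum_\ell e_\ell\ge pT/2$. Lemma 4 and our choices of $s$ and $T$ give
$$p\le\frac{2\ln n}{T\ln s}+\frac2{\ln s}\le\frac2{2+\gamma}+\frac\gamma6\le1-\frac\gamma6,$$
where the last step uses $\gamma\le1$.

This bound holds for every history, so the expected number of epochs begun is at most $6/\gamma$. Each epoch has $s^T\le s\,n^{2+\gamma}$ rounds. Multiplying the two bounds completes the proof. ∎
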